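\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\title{How Close a Benign Landscape Can Come to the Trimmed Oracle:\\
Sharp Limits for Nonconvex Block M-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonconvex block losses have been proposed as a way to move median-of-means towards an oracle that discards the corrupted blocks, without creating spurious local minima. We determine how far this is possible. Suppose that a fraction at most $\varepsilon<1/2$ of the scalar block means are remote outliers and that the others lie within $r$ of the truth. Among all losses whose local minima stay near the truth, the optimal worst-case distance to the mean of the good blocks is exactly $2\varepsilon^2r/(1-\varepsilon)^2$. Among convex losses it is $2\varepsilon r/(1-\varepsilon)$. If the good blocks are within $r$ only in mean square, the two constants are $\varepsilon/\sqrt{1-2\varepsilon}$ and $\sqrt{\varepsilon/(1-2\varepsilon)}$, in every dimension. The lower bounds require no smoothness, symmetry or translation invariance. Tolerating $N$ spurious basins replaces $\varepsilon^2$ by about $\varepsilon^2/(N+1)$. One auxiliary scalar variable removes the obstruction: we give an objective whose only stationary point, under separation, is the oracle itself. Finally, we find the exact robustness constant of the block-$L_p$ estimator for $0<p<1$, and show that it grows exponentially in $1/p$.
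\end{abstract}

\section{Introduction}

The choice between a convex and a redescending loss is one of the oldest in robust statistics \cite{Huber,Hampel}. A convex loss is easy to minimise, but an outlier keeps pulling on the estimate however far away it is. A redescending loss can ignore that outlier, but its objective may have several local minima.

The same choice arises for median-of-means (MoM), which aggregates block means $Z_1,\dots,Z_B$ by minimising $\sum_b|Z_b-t|$. Majumdar \cite{Maj} proposes to obtain both advantages from $F_p(t)=\sum_b|Z_b-t|^p$ with $p<1$. His programme has three parts: convex losses cannot reach a trimmed-block oracle, a nonconvex loss reaches it when the bad blocks are well separated, and that loss has no local minima far from the truth.

These statements do not hold in the form given there. A median lies in every interval containing a majority of the blocks, so its robustness constant is $1$, below the bound in \cite[Theorem 3.3]{Maj}. For $p<1$ every block mean, good or bad, is a cusp and a strict local minimiser of $F_p$, contrary to \cite[Theorem 5.3]{Maj}. Section~\ref{sec:Lp} gives counterexamples to \cite[Theorem 5.2]{Maj}. The question behind the programme nevertheless remains. Can some loss with a benign landscape come closer to the oracle than every convex loss, and how close can it come?

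Earlier work treats the two requirements separately or gives sufficient conditions. Klooster and Nielsen \cite{KN} contrast the inconsistency of non-redescending estimators under contamination with the consistency of Tukey's estimator. Non-uniqueness for nonconvex losses is studied in \cite{FD,Mizera}, and landscapes of robust regression in \cite{Loh,MBM,MS}. Closest to our question, Zhang, Mei, Shi and Xu \cite{ZMSX} show that, for smooth regression losses on a bounded parameter set, all stationary points of the population risk lie within $O(\varepsilon/(1-\varepsilon))$ of the truth. We know of no earlier result that identifies the best outlier rejection compatible with a benign landscape.

We measure the worst-case distance, in units of $r$, between an estimator and the mean of the good blocks when the bad blocks are remote. Our main contribution is the infimum of this \emph{oracle gap} over each class of losses:
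\begin{center}
\begin{tabular}{lcc}
\toprule
 & good blocks within $r$ & good blocks within $r$ in mean square\\
\midrule
convex losses & $2\varepsilon/(1-\varepsilon)$ & $\sqrt{\varepsilon/(1-2\varepsilon)}$\\
benign losses & $2\varepsilon^2/(1-\varepsilon)^2$ & $\varepsilon/\sqrt{1-2\varepsilon}$\\
\bottomrule
\end{tabular}
\end{center}
All four entries are lower bounds in every dimension and for every $\varepsilon<1/2$. The second column is always sharp. The first is sharp on the line, and in higher dimensions when $\varepsilon\le1/3$ (convex) or $\varepsilon<\sqrt2-1$ (benign). In both columns, passing from convex to benign losses squares the contamination odds $\varepsilon/(1-\varepsilon)$. The square appears because a benign loss must let a distant majority overpower a local cluster, and outliers can play the part of that majority against a small cluster of good blocks.

Our second contribution shows how to get past this barrier. After adding one scale variable, exact oracle equivalence and the absence of spurious stationary points hold together, for every $\varepsilon<1/2$ and in every dimension.

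Finally, we settle the problem, raised in \cite{Maj}, of finding the sharp robustness constant $C_p(\varepsilon)$ of the block-$L_p$ estimator. It exceeds the constant of MoM for every $p<1$, and $C_p(\varepsilon)^p\to(1-\varepsilon)/(1-2\varepsilon)$ as $p\downarrow0$.

\section{Model and block M-estimators}

\subsection{Block structure and contamination models}

Fix $d\ge1$, $r>0$ and $\varepsilon\in(0,1/2)$, and put
\[
 \kappa=\frac{\varepsilon}{1-\varepsilon}\in(0,1).
\]
A \emph{configuration} consists of any finite number of block means $Z_1,\dots,Z_B\in\R^d$, a set $G$ of good indices and a centre $\mu$, subject to the following assumption. We write $|\cdot|$ for the Euclidean norm and $\E_G$ for the average over $b\in G$.

\begin{assumption}[Block contamination]
We have $|G|\ge(1-\varepsilon)B$, or equivalently $|G^c|\le\kappa|G|$. In the \emph{band model}, indexed by $j=\infty$, we have $|Z_b-\mu|\le r$ for all $b\in G$. In the \emph{moment model}, indexed by $j=2$, we have $\E_G|Z_b-\mu|^2\le r^2$.
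\end{assumption}

A configuration is \emph{$\Delta$-separated} if $|Z_b-\mu|\ge r+\Delta$ for all $b\notin G$. The band model and this notion of separation are those of \cite{Maj}. The weaker moment model allows heavy tails among the good blocks. The \emph{trimmed oracle} is $\bar Z=\E_GZ_b$. Other oracles are considered in Section~\ref{sec:other}.

\subsection{Losses, the oracle gap and benign landscapes}

\begin{assumption}[Loss]
For each $z\in\R^d$, the function $t\mapsto\ell(z,t)\in\R$ is continuous on $\R^d$ and attains its minimum at $t=z$.
\end{assumption}

The loss may be tuned to $d$, $r$, $\varepsilon$ and $\Delta$. Its block M-estimator $\hat t$ is any global minimiser of
\[
 F(t)=\sum_{b=1}^B\ell(Z_b,t).
\]
Let $\Gamma_j(\ell,\Delta)$ be the supremum of $|\hat t-\bar Z|/r$ over all $\Delta$-separated configurations of model $j$ and all global minimisers. We set it to $\infty$ if some such configuration has no minimiser. The \emph{oracle gap} is
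\[
 \Gamma_j(\ell)=\inf_{\Delta>0}\Gamma_j(\ell,\Delta).
\]

\begin{definition}[Benign landscape]
A loss is \emph{benign} if there is $R<\infty$ such that, in every configuration, all local minimisers of $F$ lie within $Rr$ of $\mu$. It is \emph{$N$-benign} if they may also lie in $N$ further balls of radius $Rr$, whose centres can depend on the configuration.
\end{definition}

Thus benign, or $0$-benign, is the property in part 1 of \cite[Theorem 5.3]{Maj}. Our constants are expressed through the increasing functions
\[
 g_\infty(q)=2q,\qquad g_2(q)=\sqrt{\frac q{1-q}},\qquad 0<q<1.
\]
By rescaling, we take $r=1$ in the rest of the paper.

\section{An impossibility result for benign block M-estimators}

\subsection{Isolated clusters create wells}

Say that a continuous function has a \emph{well} of radius $D$ at $z$ if its minimum over $\{|t-z|\le D\}$ is not attained on $\{|t-z|=D\}$. A well contains a local minimiser from which no descending path can leave the ball. The next lemma shows that a small oracle gap forces a well at every sufficiently heavy isolated cluster.

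\begin{lemma}[Wells from a small oracle gap]\label{lem:well}
Let $q\in(0,1)$ be rational, put $D=g_j(q)/q$, and suppose that $\Gamma_j(\ell,\Delta)<g_j(q)$. Let $a,b$ be positive integers with $qb\le\kappa a$. If $|y_i-z|\ge D+1+\Delta$ for $i=1,\dots,b$, then
\[
 \Psi(t)=a\,\ell(z,t)+\sum_{i=1}^b\ell(y_i,t)
\]
has a well of radius $D$ at $z$.
\end{lemma}

\begin{proof}
Suppose instead that the minimum of $\Psi$ over the closed ball is attained at a point $x$ with $|x-z|=D$.

\step{Step 1: A separated configuration.}
Choose a positive integer $k$ for which $ka/q$ is an integer. Take $ka/q$ good blocks, of which $ka$ are at $z$ and the rest at $x$. Place $k$ bad blocks at each $y_i$. Then $|G^c|=kb\le\kappa|G|$ and $\bar Z=qz+(1-q)x$.

In the band model $D=2$, and we take $\mu=(z+x)/2$. In the moment model we take $\mu=\bar Z$, so that $\E_G|Z_b-\mu|^2=q(1-q)D^2=1$. In both cases $|\mu-z|\le D$, so the configuration is $\Delta$-separated.

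\step{Step 2: Location of a global minimiser.}
The objective of this configuration is
\[
 F=k\Psi+ka(1/q-1)\,\ell(x,\cdot).
\]
Over the closed ball, both terms are minimised at $x$. Hence if the ball contains a global minimiser of $F$, then $x$ is one too. In any case some global minimiser satisfies $|\hat t-z|\ge D$. Since $|\bar Z-z|=(1-q)D$, we obtain $|\hat t-\bar Z|\ge qD=g_j(q)$, a contradiction.
\end{proof}

\subsection{Lower bounds on the oracle gap}

\begin{theorem}[Impossibility for benign and for convex losses]\label{thm:lower}
Let $d\ge1$, $\varepsilon\in(0,1/2)$ and $j\in\{2,\infty\}$.
\begin{enumerate}
\item Every $N$-benign loss satisfies
\[
 \Gamma_j(\ell)\ge g_j\Bigl(\frac{\kappa^2}{N+1+N\kappa}\Bigr).
\]
In particular, every benign loss satisfies $\Gamma_j(\ell)\ge g_j(\kappa^2)$.
\item Every loss that is convex in $t$ satisfies $\Gamma_j(\ell)\ge g_j(\kappa)$.
\end{enumerate}
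\end{theorem}

\begin{proof}
We argue by contradiction in both cases.

\step{Step 1: $N$-benign losses.}
If the bound fails, then $\Gamma_j(\ell,\Delta)<g_j(q)$ for some $\Delta$ and some rational
\[
 0<q<\frac{\kappa^2}{N+1+N\kappa}=\frac{\kappa\varepsilon}{N+1-\varepsilon}.
\]
Choose integers $a,B$ with $a/B\le\varepsilon/(N+1)$, so close to equality that $q(B-a)\le\kappa a$. Fix a unit vector $e$ and a large $M$. Place $a$ bad blocks at each of $Me,2Me,\dots,(N+1)Me$, and all other blocks at $\mu=0$.

Apply Lemma~\ref{lem:well} to each bad cluster, with the other $B-a$ blocks as the points $y_i$. The objective then has a local minimiser within $D$ of each of the $N+1$ clusters. For large $M$, these minimisers are more than $2R$ from one another and from $\mu$. So $\ell$ is not $N$-benign.

\step{Step 2: Convex losses.}
If the bound fails, then $\Gamma_j(\ell,\Delta)<g_j(q)$ for some $\Delta$ and some rational $q<\kappa$. Take $z,y$ far apart. Lemma~\ref{lem:well} with $a=b=1$ shows that $\ell(z,\cdot)+\ell(y,\cdot)$ has disjoint wells at $z$ and at $y$. This is impossible, since a well of a convex function contains all its global minimisers.
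\end{proof}

The proof uses benignness only for separated configurations whose good blocks coincide. Moreover, replicating all blocks does not move any minimiser, so the configurations in the proof can be given a common size. Letting the loss depend on $B$ therefore does not improve the worst case over $B$.

\subsection{Other oracles}\label{sec:other}

The oracle $\hat t_0$ of \cite{Maj} is the midpoint of a shortest interval containing at least $(1-\varepsilon)B$ block means. That interval contains the median and has length at most $2$, so MoM is always within distance $1$ of $\hat t_0$. We now show that benign losses do not improve on this, and that no choice of oracle removes the quadratic barrier.

\begin{theorem}[Lower bounds for other oracles]
Consider the band model with $d=1$. Let $\ell$ be benign, with $\ell(z,\cdot)$ monotone on each side of $z$, and let $\Delta>0$.
\begin{enumerate}
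\item Some $\Delta$-separated configuration has a global minimiser with $|\hat t-\hat t_0|\ge1$.
\item For any real-valued function $O$ of the good blocks, some $\Delta$-separated configuration has a global minimiser with $|\hat t-O|\ge\kappa^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Global minimisers exist, by continuity and monotonicity.

\step{Step 1: The midpoint oracle.}
Take integers with $a/b\le\kappa$, a rational $q\le\kappa a/b$, and $y$ far from $z$. The function $\Psi=a\ell(z,\cdot)+b\ell(y,\cdot)$ is the objective of a configuration centred at $y$, so it has no well of radius $2$ at $z$. The construction in Lemma~\ref{lem:well} thus gives a separated configuration with $|\hat t-z|\ge2$.

As $a/b\to\kappa$ and $q\to\kappa^2$, its bad fraction tends to $\varepsilon$. We may therefore assume that each of its three clusters has fewer than $(1-\varepsilon)B$ blocks. Then $\hat t_0=(z+x)/2$, and part 1 follows.

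\step{Step 2: Two monotone objectives.}
Let $n=\lfloor\kappa^{-2}\rfloor+1$, and choose integers with $1/\kappa\le b/a\le n\kappa$. For large $Y$ put
\[
 \Psi^\pm=a\,\ell(\mp1,\cdot)+b\,\ell(\pm Y,\cdot).
\]
By benignness, $\Psi^+$ has no local minimiser in $(-\infty,Y-R)$. It is also nonincreasing on $(-\infty,-1]$. Hence it is strictly decreasing on $(-\infty,Y-R)$. Indeed, if $s<t$ and $\Psi^+(s)\le\Psi^+(t)$, then its minimum over $[\min(s,-1)-1,t]$ is attained in the interior. Likewise, $\Psi^-$ is strictly increasing on $(R-Y,\infty)$.

\step{Step 3: A chain of configurations.}
For $1\le i\le n-1$, place $ia$ good blocks at $1$, $(n-i)a$ good blocks at $-1$, and $b$ bad blocks at $\pm Y$. Let $F_i^\pm$ be the objective and $t_i^\pm\in[-R,R]$ a global minimiser. The difference $F_i^+-F_{i+1}^-=\Psi^+-\Psi^-$ is strictly decreasing on $[-R,R]$, so $t_i^+\ge t_{i+1}^-$.

Since $F_{n-1}^+=(n-1)a\,\ell(1,\cdot)+\Psi^+$, we have $t_{n-1}^+\ge1$. Similarly $t_1^-\le-1$. Therefore $\sum_i(t_i^+-t_i^-)\ge2$, and some term is at least $2/(n-1)\ge2\kappa^2$. The two configurations in that term have the same good blocks, which proves part 2.
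\end{proof}

\section{A partially redescending loss that matches the lower bound}

\subsection{The Huber loss as a convex benchmark}

The gradient of the radial Huber loss at level $L$ is $\clip(x)=x\min\{1,L/|x|\}$. The appropriate levels for the two models are
\[
 L_\infty(q)=2(1-q),\qquad L_2(q)=\frac1{2\sqrt{q(1-q)}}.
\]

\begin{lemma}[From clipped means to means]\label{lem:clip}
Let $q\in(0,1)$ and $L=L_j(q)$, with $q\le1/2$ if $j=\infty$ and $d\ge2$. Let $X$ be a finitely supported random vector. Suppose, for some $c$, that $|X-c|\le1$ if $j=\infty$, or that $\E|X-c|^2\le1$ if $j=2$. Then
\[
 |\E\clip(X)|\le qL\quad\Longrightarrow\quad|\E X|\le g_j(q).
\]
\end{lemma}

\begin{proof}
Write $\eta=qL$.

\step{Step 1: The moment model.}
Let $\E X=Te$ with $T\ge0$ and $|e|=1$. Put $U=X-\E X$, so that $\E|U|^2\le1$. The function $h(s)=\langle\E\clip(se+U),e\rangle$ is nondecreasing, because $\clip$ is the gradient of a convex function. As in Scarf's moment bound \cite{Scarf}, we use
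\[
 |x-\clip(x)|=(|x|-L)_+\le\frac{|x|^2}{4L},
 \qquad\text{which gives}\qquad h(s)\ge s-\frac{s^2+1}{4L}.
\]
The last expression is strictly increasing on $[0,2L]$ and equals $\eta$ at $s=g_2(q)=2qL$. So $T>g_2(q)$ would imply $h(T)\ge h(\min\{T,2L\})>\eta$, contrary to the hypothesis.

\step{Step 2: The band model on the line.}
Put $w=L-\eta=2(1-q)^2=L^2/2$. For $0<y<2$,
\begin{equation}\label{eq:amgm}
 \frac{(y-w)(2-y)}y=2+w-y-\frac{2w}y\le2+w-2\sqrt{2w}=2q^2.
\end{equation}
By symmetry it suffices to bound $\E X$ from above. We have $\E\min\{X,L\}\le\E\clip(X)\le\eta<L$, so $y=L+1-c$ is positive. If $y\ge2$, then $X\le L$ and $\E X\le\eta\le2q$. Otherwise
\[
 \min\{x,L\}\ge L-y+\frac y{2-y}(x-L)_+\qquad\text{for }|x-c|\le1.
\]
Taking expectations and using \eqref{eq:amgm} gives $\E(X-L)_+\le2q^2$. Hence $\E X\le\eta+2q^2=2q$.

\step{Step 3: The band model in higher dimensions.}
Now $1\le L<2$. Write $c=\gamma e$ with $\gamma\ge0$ and $|e|=1$, and put $y=L+1-\gamma$. If $y\ge2$, nothing is clipped and we are done. So assume $y<2$, which implies $\gamma>0$.

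Suppose that $\gamma>1+\eta$. Every $x$ with $|x-c|\le1$ then satisfies
\[
 \langle\clip(x),e\rangle\ge\min\bigl\{\gamma-1,\;L\sqrt{1-\gamma^{-2}}\bigr\}>\eta,
\]
because $\gamma>1+q$ and $(1-q^2)(1+q)^2\ge1$. This contradicts the hypothesis. Hence $\gamma\le1+\eta$, that is, $y\ge L^2/2$.

We claim that
\begin{equation}\label{eq:point}
 \langle\clip(x),e\rangle\ge L-y+\frac y{2-y}(|x|-L)_+\qquad\text{for }|x-c|\le1.
\end{equation}
For $|x|\le L$ this says $\langle x,e\rangle\ge\gamma-1$. For $s=|x|\in[L,\gamma+1]$ we have $\langle x,e\rangle\ge(s^2+\gamma^2-1)/(2\gamma)$, so it suffices to show that
\[
 Q(s)=\frac{L(s^2+\gamma^2-1)}{2\gamma}-s\Bigl(L-y+\frac{y(s-L)}{2-y}\Bigr)\ge0.
\]
At the endpoints, $Q(\gamma+1)=0$ and $Q(L)=L(L^2-(\gamma-1)^2)/(2\gamma)\ge0$. The leading coefficient of $Q$ has the sign of $2y^2-(3L+2)y+2L$. This expression is convex in $y$, and its values at $y=L^2/2$ and $y=2$ are
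\[
 \tfrac L2(L-1)(L^2-2L-4)\le0\qquad\text{and}\qquad4(1-L)\le0.
\]
Thus $Q$ is concave, which proves \eqref{eq:point}. Taking expectations and using \eqref{eq:amgm} gives $\E(|X|-L)_+\le2q^2$, and so $|\E X|\le\eta+2q^2=2q$.
\end{proof}

At any minimiser of the Huber objective, $|\E_G\clip(t-Z_b)|\le\kappa L$. Lemma~\ref{lem:clip} with $q=\kappa$ therefore shows that the Huber loss at level $L_j(\kappa)$ attains the convex bound in Theorem~\ref{thm:lower}. This proves the first row of the table. The square of $g_2(\kappa)$ is $\varepsilon/(1-2\varepsilon)$, a known lower bound for arbitrary aggregation rules when the outliers are not separated \cite{Allouah}. Convex losses pay this full price even when the outliers are arbitrarily remote.

\subsection{Lowering the tail of the score}

Given $S\ge L$ and $\tau\in(0,1)$, let $\psi(s)=\min\{s,L\}$ on $[0,S]$, let $\psi(s)=\tau L$ on $[S+1,\infty)$, and interpolate linearly in between. Define the continuously differentiable loss
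\begin{equation}\label{eq:loss}
 \ell(z,t)=\int_0^{|t-z|}\psi(s)\,ds.
\end{equation}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Let $N\ge0$, $\kappa/(N+1-N\kappa)<\tau<1$ and $\kappa\tau<q<1$, with $q\le1/2$ if $j=\infty$ and $d\ge2$. Put $L=L_j(q)$ and
\[
 \theta=\tau(1-\kappa)-\frac{(1-\tau)\kappa}{N+1}>0,\qquad
 R=\max\Bigl\{2L,\frac4{\sqrt\theta}\Bigr\},\qquad
 S=\sqrt{\frac{1+R^2}{q-\kappa\tau}}.
\]
Then the loss \eqref{eq:loss} is $N$-benign and $\Gamma_j(\ell)\le g_j(q)$.

If $N=0$, then in every configuration
\[
 \langle\nabla F(t),t-\bar Z\rangle\ge\tfrac12\theta L|G|\,|t-\bar Z|
 \qquad\text{whenever }|t-\bar Z|\ge R.
\]
If in addition the configuration is $(R+S+1)$-separated, every stationary point lies within $g_j(q)$ of $\bar Z$.
\end{theorem}

\begin{proof}
Let $\xi(x)=\psi(|x|)x/|x|$, with $\xi(0)=0$, so that $\nabla F(t)=\sum_b\xi(t-Z_b)$. Write $t-\bar Z=Te$ with $T\ge0$ and $|e|=1$, and put $U_b=\bar Z-Z_b$. In both models $\E_G|U_b|^2\le1$ and $|\bar Z-\mu|\le1$.

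\step{Step 1: The pull of the good blocks.}
Let $T\ge R$. If $|U_b|\le T/2$, then $|t-Z_b|\ge L$, so $\psi(|t-Z_b|)\ge\tau L$. Moreover, the angle between $t-Z_b$ and $e$ has cosine at least $\sqrt{1-|U_b|^2/T^2}$. If $|U_b|>T/2$, we use only $|\xi|\le L$. In both cases
\[
 \langle\xi(t-Z_b),e\rangle\ge L\bigl(\tau-8|U_b|^2/T^2\bigr).
\]
The average over $G$ is therefore at least $L(\tau-\theta/2)$.

\step{Step 2: Distant stationary points.}
Let $n(t)$ count the bad blocks at distance less than $S+1$ from $t$. Each of them contributes at most $L$ to the norm of the gradient, and every other bad block contributes $\tau L$. Thus, for $T\ge R$,
\begin{equation}\label{eq:slope}
 \frac{\langle\nabla F(t),e\rangle}{L|G|}\ge\frac\theta2+(1-\tau)\Bigl(\frac\kappa{N+1}-\frac{n(t)}{|G|}\Bigr).
\end{equation}
For $N=0$ this gives the stated slope bound, since $n(t)\le\kappa|G|$.

In general, a stationary point with $T\ge R$ has $n(t)>\kappa|G|/(N+1)$. At most $N$ such points can have mutual distances greater than $2(S+1)$. The balls of radius $2(S+1)$ around a maximal family of this kind cover all the others. Hence $\ell$ is $N$-benign.

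\step{Step 3: Localisation of global minimisers.}
The loss differs from $\tau L|t-z|$ by at most $L(S+1)$. The triangle inequality and $B\le2|G|$ give
\[
 F(t)-F(\bar Z)\ge L|G|\bigl[\tau\bigl((1-\kappa)T-2\bigr)-4(S+1)\bigr].
\]
So global minimisers exist and satisfy $T\le R'$, where $R'=(2+4(S+1)/\tau)/(1-\kappa)$.

\step{Step 4: Distance to the oracle.}
Let $t$ be a global minimiser and $\Delta\ge R'+S+1$. Alternatively, let $N=0$, let $t$ be stationary and let $\Delta\ge R+S+1$. In either case $n(t)=0$, and \eqref{eq:slope} forces $T<R$. Stationarity then gives $|\E_G\xi(t-Z_b)|\le\kappa\tau L$.

The maps $\xi$ and $\clip$ agree on $\{|x|\le S\}$ and differ by at most $L$ elsewhere. By Markov's inequality,
\[
 |\E_G\clip(t-Z_b)|\le\kappa\tau L+L\,\frac{1+R^2}{S^2}=qL.
\]
Lemma~\ref{lem:clip} yields $|t-\bar Z|\le g_j(q)$.
\end{proof}

Letting $\tau$ and $q$ decrease to their lower limits and using Theorem~\ref{thm:lower}, we obtain
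\begin{equation}\label{eq:main}
 g_j\Bigl(\frac{\kappa^2}{N+1+N\kappa}\Bigr)\le\inf_{\ell\ N\text{-benign}}\Gamma_j(\ell)\le g_j\Bigl(\frac{\kappa^2}{N+1-N\kappa}\Bigr).
\end{equation}
For $j=\infty$ and $d\ge2$, the upper bound requires its argument to be less than $1/2$. At $N=0$ the two sides coincide, which proves the second row of the table. For general $N$ their ratio tends to $1$ as $\varepsilon\to0$, uniformly in $N$.

In the band model, a moderate separation already gives almost the whole gain. For $\varepsilon\le0.4$, take $\tau=1.1\kappa$, $L=L_\infty(\kappa\tau)$ and $S=4$. If $|t-\mu|\ge3$, each good block contributes at least $\tau L\sqrt{8/9}>\kappa L$ to the derivative in the direction of $t-\mu$. So all stationary points satisfy $|t-\mu|<3$. For $\Delta\ge7$, the good blocks are then within $4$ of $t$ and the bad blocks are beyond $5$. Lemma~\ref{lem:clip} gives $|t-\bar Z|\le2.2\kappa^2$.

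\section{Oracle equivalence with one auxiliary variable}

Theorem~\ref{thm:lower} concerns sums of losses in the location variable alone. Extra variables are known to improve landscapes. Joint location--scale likelihoods of Cauchy and Student type have a unique critical point under mild conditions \cite{Copas,KT}, although their scores do not vanish at any finite distance. Benign landscapes are also known for objectives with one weight per observation \cite{CDGS,ORT}. We show that a single extra variable is enough for exact rejection.

We use a triangular score of Hampel's type \cite{Hampel}, namely $\varphi(x)=\min\{x,(2-x)_+\}$ for $x\ge0$. Put $\chi(x)=-1+2\int_0^x\varphi$. Direct calculation gives
\begin{equation}\label{eq:lens}
 \varphi(x)^2+|\chi(x)|=1,\qquad0\le x\varphi(x)\le1.
\end{equation}
With $\delta=1-2\varepsilon$, $\alpha=5/\delta$ and $s_0=8/\delta$, define
\[
 H(t,s)=s^{-\alpha}\sum_{b=1}^B\chi\Bigl(\frac{|t-Z_b|}s\Bigr),\qquad t\in\R^d,\quad s\ge s_0.
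\]
A point is \emph{stationary} if $\nabla_tH=0$ and $\partial_sH\ge0$, with $\partial_sH=0$ when $s>s_0$. Every local minimiser is stationary.

\begin{theorem}[Exact oracle equivalence with a benign landscape]
In the band model, $H$ attains its minimum, and every stationary point satisfies $s=s_0$ and $|t-\mu|<s_0$. If the configuration is $(24/\delta)$-separated, then $(\bar Z,s_0)$ is the only stationary point.
\end{theorem}

\begin{proof}
Put $u_b=(t-Z_b)/s$, $u_0=(t-\mu)/s$ and $\bar\chi=B^{-1}\sum_b\chi(|u_b|)$. The map $v(u)=\varphi(|u|)u/|u|$, with $v(0)=0$, is $1$-Lipschitz and is the identity on the unit ball.

\step{Step 1: Existence.}
At $(\mu,s_0)$ we have $\bar\chi\le-\delta+\delta^2/64<0$. On the set $\{H\le H(\mu,s_0)\}$, the variable $s$ is bounded because $H\ge-Bs^{-\alpha}$. Also $|t-\mu|\le2s+1$ there, since otherwise $\bar\chi\ge\delta$. The set is therefore compact, and the minimum is attained.

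\step{Step 2: First-order conditions.}
We have
\[
 \nabla_tH=2s^{-\alpha-1}\sum_bv(u_b),\qquad
 \partial_sH=-s^{-\alpha-1}\sum_b\bigl[\alpha\chi(|u_b|)+2|u_b|\varphi(|u_b|)\bigr].
\]
At a stationary point, $\sum_bv(u_b)=0$ and $\bar\chi\le0$. If $s>s_0$, then also $\bar\chi\ge-2/\alpha=-2\delta/5$.

\step{Step 3: The majority cannot be cancelled.}
Let $\sigma=1$ if $\chi(|u_0|)\ge0$, and $\sigma=-1$ otherwise. Define
\[
 \Lambda(u)=2\langle v(u_0),v(u)\rangle+\sigma\chi(|u|).
\]
This function is $4$-Lipschitz. By \eqref{eq:lens}, $|\Lambda(u)|\le1+|v(u_0)|^2=\Lambda(u_0)$ for all $u$. Averaging over the blocks at a stationary point gives
\[
 \sigma\bar\chi=\frac1B\sum_b\Lambda(u_b)\ge\delta\Lambda(u_0)-\frac4s\ge\frac\delta2.
\]
By Step 2, this forces $\sigma=-1$ and $s=s_0$. In particular, $|u_0|<1$.

\step{Step 4: Separated configurations.}
Each bad block now has $|u_b|>2$, so $\E_Gv(u_b)=0$. The Lipschitz property gives $|u_0|=|v(u_0)|\le1/s_0$. Hence $|u_b|\le2/s_0<1$ for $b\in G$. The equation becomes $\E_Gu_b=0$, that is, $t=\bar Z$.
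\end{proof}

\section{The exact robustness constant of block-\texorpdfstring{$L_p$}{Lp}}\label{sec:Lp}

We return to $F_p(t)=\sum_b|Z_b-t|^p$ in the band model on the line. Let $C_p(\varepsilon)$ be the supremum of $|\hat t-\mu|$ over all configurations and all global minimisers. For $0<p<1$ and $T>1$, define
\[
 V=\frac{\Gamma(\frac{1+p}2)\,\Gamma(1-\frac p2)}{\sqrt\pi},\qquad
 J(T)=p\int_1^T(u^2-1)^{\frac{p-1}2}du,\qquad
 \beta_p(T)=\frac{V\,J(T)}{(T^2-1)^p-J(T)^2},
\]
where $\Gamma$ without a subscript is Euler's function.

\begin{theorem}[Sharp constant for block-$L_p$]\label{thm:Lp}
The function $\beta_p$ is an increasing bijection from $(1,\infty)$ onto $(0,1/2)$, and
\[
 C_p(\varepsilon)=\beta_p^{-1}(\varepsilon),\qquad
 \lim_{p\downarrow0}C_p(\varepsilon)^p=\frac{1-\varepsilon}{1-2\varepsilon}.
\]
\end{theorem}

\begin{proof}
Take $\mu=0$, and write $U_\nu(x)=\int|x-z|^p\,\nu(dz)$ for a measure $\nu$. Step 1 rederives two classical formulas: the equilibrium measure of an interval \cite{PS}, and the sweeping of a point mass by inversion \cite{Riesz}.

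\step{Step 1: Two potentials.}
Let $\omega$ be the probability measure on $(-1,1)$ with density proportional to $(1-z^2)^{-(1+p)/2}$. A beta integral gives $U_\omega(0)=V$, and
\[
 U_\omega'(x)=p\int\operatorname{sgn}(x-z)|x-z|^{p-1}\omega(dz).
\]
For $|x|<1$, the substitution $z=(x-w)/(1-xw)$ produces an odd integrand, so $U_\omega'(x)=0$. For $x>1$, the substitution $z=(1-xw)/(x-w)$ preserves $[-1,1]$ and satisfies
\[
 x-z=\frac{x^2-1}{x-w},\qquad1-z^2=\frac{(x^2-1)(1-w^2)}{(x-w)^2},\qquad
 \Bigl|\frac{dz}{dw}\Bigr|=\frac{x^2-1}{(x-w)^2}.
\]
It gives $U_\omega'(x)=p(x^2-1)^{(p-1)/2}$. Hence $U_\omega=V$ on $[-1,1]$ and $U_\omega(T)=V+J$, where $J=J(T)$.

Put $A=T^2-1$ and $\nu(dz)=A^{(1+p)/2}\omega(dz)/(T-z)$. The substitution $z=(1-Tw)/(T-w)$ turns $\nu$ into $(T-w)^p\omega(dw)$. If $x\in[-1,1]$ corresponds to $x'$ under this substitution, then $|x-z|=(T-x)|x'-w|/(T-w)$. Consequently
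\begin{equation}\label{eq:nu}
 \nu([-1,1])=V+J,\qquad U_\nu(T)=A^p,\qquad U_\nu(x)=V(T-x)^p\ \text{ on }[-1,1].
\end{equation}

\step{Step 2: Positivity and monotonicity.}
The density $d\nu/d\omega$ lies between $K_-$ and $K_+$, where $K_\pm=(T\pm1)A^{(p-1)/2}$ and $K_-K_+=A^p$. Both $J$ and $K_-$ vanish as $T\downarrow1$, and
\[
 K_-'=A^{(p-1)/2}\Bigl(1-\frac{(1-p)T}{T+1}\Bigr)>J'.
\]
Thus $J<K_-$, and
\begin{equation}\label{eq:pos}
 J<\frac{d\nu}{d\omega}<\frac{A^p}J.
\end{equation}
The positive function $V/\beta_p=A^p/J-J$ has derivative $-J'J^{-2}(K_--J)(K_+-J)<0$. As $T\downarrow1$ it tends to infinity, because $A^p/J>K_+$. As $T\to\infty$ it tends to $2V$, because $J=U_\omega(T)-V=T^p-V+O(T^{p-2})$. This proves the claim about $\beta_p$.

\step{Step 3: Upper bound.}
Suppose that $T>1$ is a global minimiser of $F_p$. By \eqref{eq:nu} and \eqref{eq:pos}, $\sigma=(\nu-J\omega)/V$ is a probability measure, and $U_\sigma(z)-|T-z|^p=-J$ on $[-1,1]$. For arbitrary $z$, subadditivity of $|\cdot|^p$ bounds this difference by $U_\sigma(T)=J/\beta_p(T)-J$. Therefore
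\[
 0\le\int F_p\,d\sigma-F_p(T)\le BJ\Bigl(\frac\varepsilon{\beta_p(T)}-1\Bigr).
\]
So $\beta_p(T)\le\varepsilon$. Negative minimisers are handled by symmetry.

\step{Step 4: Extremal configurations.}
Suppose that $\beta=\beta_p(T)<\varepsilon$. By \eqref{eq:nu} and \eqref{eq:pos},
\[
 P=\frac\beta V\Bigl(\frac{A^p}J\,\omega-\nu\Bigr)
\]
is a positive measure of mass $1-\beta$. The potential of $P+\beta\delta_T$ equals $\beta A^p/J$ both on $[-1,1]$ and at $T$.

Increase the weight at $T$ to a rational number in $(\beta,\varepsilon)$, and rescale $P$ to keep total mass one. The potential at $T$ is now strictly smaller than its minimum over $[-1,1]$. This persists when the part on $[-1,1]$ is replaced by a sufficiently close empirical measure of the same mass, since the potentials converge uniformly on compact sets. The resulting $F_p$ is decreasing on $(-\infty,-1]$, concave on $[1,T]$ and increasing on $[T,\infty)$. Hence $T$ is its global minimiser, and $C_p(\varepsilon)=\beta_p^{-1}(\varepsilon)$.

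\step{Step 5: The limit of small $p$.}
Fix $\lambda>1$ and set $T=\lambda^{1/p}$. As $p\downarrow0$, we have $V\to1$, $A^p\to\lambda^2$ and $J=U_\omega(T)-V\to\lambda-1$. So $\beta_p(T)\to(\lambda-1)/(2\lambda-1)$. This limit is strictly increasing in $\lambda$ and equals $\varepsilon$ at $\lambda=(1-\varepsilon)/(1-2\varepsilon)$, which gives the last claim.
\end{proof}

The configurations in Step 4 are $(T-1)$-separated. For any fixed $\varepsilon$ and $\Delta$, the worst-case error of block-$L_p$ over $\Delta$-separated configurations therefore diverges as $p\downarrow0$. In particular, no threshold $p_0(\varepsilon,\Delta)$ guarantees oracle equivalence.

\section{Conclusion}

Nonconvexity does bring a block M-estimator closer to the trimmed oracle. If the landscape must remain benign, the gain is exactly the replacement of $\kappa$ by $\kappa^2$, and it is obtained by lowering the tail of the Huber score to just above $\kappa$ times its maximum. Further progress requires spurious basins, at the rate given by \eqref{eq:main}, or a different kind of objective. One additional variable is enough to reach the oracle. Decreasing the exponent $p$, by contrast, makes the worst-case error diverge.

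Some questions are left open. In the band model with $d\ge2$ and $\varepsilon>\sqrt2-1$, we have shown only that the optimal benign gap lies between $g_\infty(\kappa^2)$ and $g_2(\kappa^2)$. The convex case with $\varepsilon>1/3$ is similar. Our constructions use $r$ and $\varepsilon$, and we have not optimised the separation they need. It would also be interesting to know whether the squaring of the odds persists in regression with bounded leverage.

\begin{thebibliography}{99}
\bibitem{Allouah} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem{CDGS} Y. Cheng, I. Diakonikolas, R. Ge and M. Soltanolkotabi. High-dimensional robust mean estimation via gradient descent. \emph{ICML}, 2020.
\bibitem{Copas} J. B. Copas. On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika}, 62:701--704, 1975.
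\bibitem{FD} D. A. Freedman and P. Diaconis. On inconsistent M-estimators. \emph{Ann. Statist.}, 10:454--461, 1982.
\bibitem{Hampel} F. R. Hampel. The influence curve and its role in robust estimation. \emph{J. Amer. Statist. Assoc.}, 69:383--393, 1974.
\bibitem{Huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101, 1964.
\bibitem{KT} J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.}, 19:2102--2119, 1991.
\bibitem{KN} J. Klooster and B. Nielsen. On (in)consistency of M-estimators under contamination. arXiv:2502.09145, 2025.
\bibitem{Loh} P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. \emph{Ann. Statist.}, 45:866--896, 2017.
\bibitem{Maj} A. Majumdar. Median-of-means as an extremal convex estimator and a nonconvex route to the trimmed oracle. arXiv preprint, September 2026.
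\bibitem{MBM} S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46:2747--2774, 2018.
\bibitem{Mizera} I. Mizera. On consistent M-estimators: tuning constants, unimodality and breakdown. \emph{Kybernetika}, 30:289--300, 1994.
\bibitem{MS} A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
\bibitem{ORT} R. I. Oliveira, Z. F. Rico and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \"Uber den transfiniten Durchmesser (Kapazit\"atskonstante) von ebenen und r\"aumlichen Punktmengen. \emph{J. Reine Angew. Math.}, 165:4--49, 1931.
\bibitem{Riesz} M. Riesz. Int\'egrales de Riemann--Liouville et potentiels. \emph{Acta Sci. Math. (Szeged)}, 9:1--42, 1938.
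\bibitem{Scarf} H. Scarf. A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}. Stanford University Press, 1958.
\bibitem{ZMSX} R. Zhang, Y. Mei, J. Shi and H. Xu. Robustness and tractability for non-convex M-estimators. arXiv:1906.02272, 2019.
\end{thebibliography}
\end{document}
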